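# A Short Proof of the Subquadratic Bound for Unweighted Orthogonal L₁ Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto, Kato, Imai and Imai showed that a line minimizing the unweighted sum of Euclidean distances to $n$ points in the plane can be found in $O(n^{1.5}\log^2 n)$ time and $O(n)$ space. This paper gives a short, self-contained proof, with the slightly better time bound $O(n^{1.5}\log^{1.5}n)$ on a real RAM. The algorithm exchanges neighboring points in one fixed tree, and one potential function counts the exchanges. No bound on $k$-sets, no dynamic convex hull and no general position assumption is used.

## 1. Introduction

Fitting a line to points in the plane is a basic task in statistics and location theory. The sum of orthogonal distances is a natural criterion when the data contain outliers, or when the line is a facility serving the points. This paper is concerned with the case of equal weights.

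**Problem 1.1. The Unweighted Orthogonal L₁ Problem.** *Given $n\ge2$ points $p_i=(x_i,y_i)$, not necessarily distinct, find a line minimizing the sum of the Euclidean distances from the points to it. For the line $y=ax+b$ this sum is*

$$D_o(a,b)=\sum_{i=1}^n\frac{|y_i-ax_i-b|}{\sqrt{a^2+1}}.$$

Vertical lines are admitted, since otherwise the minimum need not be attained. Section 3.3 also covers the version that excludes them.

Morris and Norback [12] describe optimal lines in a way that leads to an $O(n^3)$ algorithm. Yamamoto, Kato, Imai and Imai [15, Theorem 3.1] obtain $O(n^{1.5}\log^2n)$ time and $O(n)$ space. Their proof combines that description with two substantial results: the $O(n^{1.5})$ bound on the size of the median level of $n$ lines [7, 11], and the level construction of Edelsbrunner and Welzl [6], which rests on dynamic convex hulls.

Both ingredients have since been improved. Dey [5] reduces the size bound to $O(n^{4/3})$, and a recent preprint [14] announces a further power saving for halving lines. Chan [3] simplifies the construction by using two kinetic priority queues, one on each side of the level. Jacob and Brodal [10] reduce its cost to $O(\log n)$ per vertex. Chan, Cheng and Zheng [4] construct the median level deterministically in $O(n^{4/3})$ time. These methods are faster than the one given here. Each of them, however, needs both a theorem on the size of the level and a separate analysis of the construction.

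This paper replaces the two ingredients by one count. The points are kept in a max-heap and a min-heap with a common root, regarded as a single tree. Nothing is ever inserted or deleted, and an exchange at the root is treated like any other. Since the tree has logarithmic height, the elementary argument that bounds the changes of the median can bound all the work of the algorithm at once.

The components have earlier sources. Härdle and Steiger [9] use the double heap for running medians, and Munch, Wang and Wenk [13] use a kinetic version for bottleneck matchings. Counting by a rank potential, with short and long exchanges treated separately, is a classical way to obtain square-root bounds for levels (see [8]). The closest work is that of Basch, Guibas and Ramkumar [1], who sweep with a heap and prove a square-root bound of this kind for one heap of segments. Applying their bound to each half separately, with a new segment at each change of side, would still require a bound on the level and would lose a further factor of about $\sqrt n$.

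The contribution here is to run one potential through both halves, using signed heights. In addition, a tie-breaking rule in the spirit of Bland's [2] handles all degenerate inputs. The weighted algorithm and the lower bound of [15] are separate results and are not treated.

## 2. Preliminaries

This section defines the tree and shows how the objective function is read from it. The model of computation is the real RAM, and logarithms are to base 2.

Number the points in lexicographic order of $(x_i,y_i)$. The *residual* of $p_i$ at slope $a$ is $r_i(a)=y_i-ax_i$. If $x_i<x_j$, let $a_{ij}$ be the slope of the line through $p_i$ and $p_j$, so that

$$r_j(a)-r_i(a)=(x_j-x_i)(a_{ij}-a).\tag{1}$$

The *nodes* of the tree are the $n$ integers $v$ with $-\lfloor (n-1)/2\rfloor\le v\le\lfloor n/2\rfloor$. Each $v\ne0$ is joined to $v/2$ rounded toward zero. The *height* $h(v)$ is the distance from $v$ to $0$ in the tree, taken with the sign of $v$ (see **Figure 2.1**). Every node has degree at most three and satisfies $|h(v)|\le\log n$. Every edge $(u,v)$, written with $u<v$, satisfies $h(v)=h(u)+1$.

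```
   2     3       h =  2
    \   /
      1          h =  1
      |
      0          h =  0
      |
     -1          h = -1
    /   \
  -2    -3       h = -2
```
**Figure 2.1.** The tree for $n=7$.

A *placement* is a bijection $\pi$ from the nodes to the indices $1,\dots,n$. The edge $(u,v)$ *carries* the ordered pair $(\pi(u),\pi(v))$. The placement is *valid at $a$* if $r_i(a)\le r_j(a)$ for every carried pair $(i,j)$.

Suppose that $\pi$ is valid at $a$, and put $b=r_{\pi(0)}(a)$. Following paths to the root shows that the residuals are at least $b$ at positive nodes and at most $b$ at negative nodes. Thus $b$ is a median of the residuals, and it minimizes $D_o(a,\cdot)$.

Put $s_v=\operatorname{sgn}v$ for $v\ne0$, and $s_0=-\sum_{v\ne0}s_v$. Then $\sum_i|r_i(a)-b|=\sum_v s_v\,r_{\pi(v)}(a)$. Hence the best line of slope $a$ has value

$$D_o(a,b)=\frac{Y-aX}{\sqrt{a^2+1}},\qquad\text{where}\quad X=\sum_v s_v\,x_{\pi(v)},\quad Y=\sum_v s_v\,y_{\pi(v)}.\tag{2}$$

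## 3. Orthogonal L₁ Problem

First, a sweep is described that keeps the placement valid as the slope increases. Second, its steps are counted. Finally, its output is shown to be optimal.

### 3.1. The Sweep

An edge carrying $(i,j)$ is *active* if $x_i<x_j$. Its *key* is then $(a_{ij},x_i)$. Keys are compared lexicographically, and equal keys may be taken in any order.

1. Place $1,\dots,n$ on the nodes in increasing order. Take the vertical line $x=x_{\lceil n/2\rceil}$ as the first candidate.
2. While there is an active edge, choose one with the smallest key, and exchange the indices $i,j$ that it carries. Then take the line of slope $a_{ij}$ through $p_{\pi(0)}$ as a candidate, evaluated by (2).
3. Return the best candidate.

In an exchange of $(i,j)$, the index $i$ *ascends* and the index $j$ *descends*. Let $t_k$ be the slope $a_{ij}$ of the $k$-th exchange. Put $t_0=-\infty$, and put $t_{N+1}=+\infty$ if the sweep stops after $N$ exchanges.

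**Lemma 3.1.** *The slopes $t_k$ are nondecreasing, and the placement after $k$ exchanges is valid at every real $a\in[t_k,t_{k+1}]$.*

*Proof.* By the lexicographic numbering, the initial placement is valid at all sufficiently negative slopes.

Suppose that the current placement is valid at $t$. On an inactive edge carrying $(i,j)$, the difference $r_j-r_i$ is nondecreasing, so it stays nonnegative after $t$. On an active edge, by (1), it is nonnegative exactly for $a\le a_{ij}$. Hence the slope $t'$ of the next exchange is at least $t$, and the placement is valid from $t$ to $t'$. If there is no active edge, it is valid at all $a\ge t$.

The two exchanged indices have equal residuals at $t'$. The exchange therefore leaves the residual at every node unchanged at $t'$, and the new placement is valid there. Induction completes the proof. ∎

### 3.2. The Number of Exchanges

If no three points are collinear, the next lemma is immediate, because a pair can be exchanged only at its own slope. The second component of the key makes it true for all inputs.

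**Lemma 3.2.** *No pair of indices is exchanged twice.*

*Proof.* First, the keys of successive exchanges are nondecreasing. Suppose instead that an exchange of $(i,j)$ with key $(t,x_i)$ is directly followed by an exchange of $(k,l)$, on an edge $(u,v)$, with a smaller key. By Lemma 3.1 its slope is also $t$, so $x_k<x_i<x_j$. Thus $k$ was already at $u$ before the first exchange. The index $l'$ then at $v$ was one of $l,i,j$, so $x_k<x_{l'}$. Moreover, $r_{l'}(t)=r_l(t)=r_k(t)$. Hence $(u,v)$ was already active with the smaller key $(t,x_k)$, a contradiction.

Now let $x_i<x_j$. Every exchange of this pair has key $(a_{ij},x_i)$. If there were two, all exchanges between them would have the same key. In each of these, the ascending index has abscissa $x_i$ and the descending index has a larger abscissa. So $i$ could not descend and $j$ could not ascend. But the first exchange leaves $i$ higher than $j$, and the second requires $i$ to be lower than $j$. ∎

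**Lemma 3.3.** *The sweep stops after at most $3n^{1.5}\sqrt{\log n}$ exchanges.*

*Proof.* Consider the potential

$$\Phi=\sum_v h(v)\,\pi(v),$$

which always satisfies $|\Phi|\le n^2\log n$. In an exchange of $(i,j)$ we have $x_i<x_j$, and hence $i<j$. The index $i$ gains one unit of height and $j$ loses one, so $\Phi$ decreases by exactly $j-i$.

Let $d=\sqrt{n\log n}$. At most $2n^2(\log n)/d=2nd$ exchanges have $j-i>d$. By Lemma 3.2, at most $nd$ exchanges have $j-i\le d$. The total is at most $3nd$. ∎

### 3.3. The Optimal Line

**Lemma 3.4.** *One of the candidates is optimal among all lines.*

*Proof.* For $-\pi/2\le\theta\le\pi/2$, let

$$f(\theta)=\min_c\sum_{i=1}^n|y_i\cos\theta-x_i\sin\theta-c|.$$

This continuous function is the least value of a line of inclination $\theta$. By Lemma 3.1 and (2), on each interval $[\arctan t_k,\arctan t_{k+1}]$ it has the form

$$f(\theta)=Y\cos\theta-X\sin\theta$$

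with constant $X$ and $Y$. Inside the interval $f''=-f\le0$. So $f$ is concave on the interval and attains its minimum there at an endpoint.

At an endpoint $\arctan t_k$ with $1\le k\le N$, the candidate of the $k$-th exchange has value $f(\arctan t_k)$. At $\pm\pi/2$ the best line is the vertical line through a median abscissa, which is the first candidate. ∎

If vertical lines are excluded, break ties in Step 3 in favor of nonvertical candidates. A concave function with an interior minimum is constant. Hence, if $N\ge1$ and some nonvertical line is optimal, then a nonvertical candidate is optimal too. The case $N=0$ occurs only when all abscissae are equal, and is trivial.

It remains to count operations. Sorting and initialization take $O(n\log n)$ time. The keys of the at most $n-1$ active edges are kept in an ordinary priority queue. An exchange affects at most five edges and two terms of each of $X$ and $Y$, so it takes $O(\log n)$ time. Only the best candidate so far is stored, and values are compared through their squares, so no square roots are needed. Together with Lemmas 3.3 and 3.4, this proves the following result, which contains Theorem 3.1 of [15].

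**Theorem 3.1.** *For arbitrary $n$ points in the plane, the unweighted orthogonal L₁ linear approximation problem can be solved exactly and deterministically on a real RAM in $O(n^{1.5}\log^{1.5}n)$ time and $O(n)$ space.*

## 4. Conclusion

From the theoretical viewpoint, the bound of [15] follows from the concavity of a nonnegative sinusoid and one potential function on a tree of logarithmic height. The median level need not be bounded or constructed as a separate step.

From the practical viewpoint, the algorithm needs only a sort, an array and a priority queue. It accepts repeated and collinear points without perturbation.

The running time proved here is not the best known. It would be interesting to determine the true worst-case number of exchanges, and to find an equally short proof of a bound near $n^{4/3}$.
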